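# Auditing Electronic Medical Records in a Digital Clinical Trial: The Exact Price of Sparse Transportability Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Electronic medical records (EMRs) can replace trial controls wherever their outcomes transport to the trial. We ask how much of this benefit survives when transportability fails, by arbitrary amounts, in an unknown set of at most $s$ of $K$ subpopulations. In a Gaussian model with known EMR means, we find the exact asymptotic minimax risk over all designs and estimators. For fully sequential trials with $n$ patients, it is

$$\frac1n\Big\{\sigma_1+\sigma_0\sin\Big(\frac\pi2\sqrt{\min(s/s^*,1)}\Big)\Big\}^2,\qquad s^*=\frac{\pi^2}{4}\sqrt{\frac{\pi e}{2}}\;\frac{K}{\log K}.$$

The same law holds for every fixed number of stages, with a smaller explicit $s^*$. By contrast, designs that enroll controls roughly in proportion to the population lose the entire benefit once $s\gg\sqrt K$. Underlying these results is the sharp minimax risk for estimating the average of a sparse vector when sampling can be designed. It improves polynomially on the known optimal rate under equal sampling.

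## 1 INTRODUCTION

### 1.1 Motivation and Contribution

Ruan *et al.* (2024) proposed digital clinical trials that borrow controls from an EMR database. Their designs revise two quantities between stages: how many patients each subpopulation contributes, and how many of those patients are treated. To guard against imperfect transportability, they bound the size of the bias and minimize the worst-case mean squared error of a given estimator.

Their HIV case study points to a different kind of prior knowledge. The EMR and trial controls disagree in one subpopulation and appear to agree in the other. With many subpopulations, such as clinics, an investigator may believe that most records are sound without knowing which ones are wrong, or by how much. The trial's controls must then serve as an audit of the EMR. *How many subpopulations can fail before the EMR loses its value, and how should enrollment be steered until then?* Our answer has three parts.

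Methodologically, we construct one audit for trials with $T$ stages and one for fully sequential trials (Section 4). Both follow each subpopulation to a random, heavy-tailed depth. The sequential audit also drops a subpopulation once its $z$-statistic falls below about one in absolute value.

Theoretically, we prove that these audits are minimax, including the constant, for every $T$ (Theorems 1 and 2). The risk follows a sine curve from the single-arm variance to the Neyman variance, and reaches the latter at a finite threshold (Corollary 1).

For trial planning, the results show which freedom matters. Near-proportional enrollment tolerates only about $\sqrt K$ failures, however adaptive it is (Theorem 3). Randomizing the enrollment proportions in a single stage raises the tolerance to order $K/(\log K\log\log K)$. Interim analyses remove the factor $\log\log K$, and no design removes the factor $\log K$.

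### 1.2 Related Literature

Our question belongs to the literature on external controls, which goes back to Pocock (1976) and is reviewed by Zhu *et al.* (2026). Chen *et al.* (2021) derive minimax rates for combining a trial with biased observational data. Epanomeritakis and Viviano (2025) choose the experiment and the estimator jointly when the size of the bias is unknown. We restrict the number of biased subpopulations and leave the sizes free.

The problem also connects with sparse functional estimation. Suppose $m$ unit-variance Gaussian observations are divided equally among the $K$ coordinates of an $s$-sparse mean vector. Collier *et al.* (2017, Theorem 1) show that the minimax risk for its average is of order

$$\frac{s^2}{mK}\log\Big(1+\frac K{s^2}\Big). \tag{1}$$

Xie and Huang (2025) extend this to general weights. Adaptive sensing has been studied for sparse detection and support recovery (Haupt *et al.*, 2011; Castro, 2014). To our knowledge, the risk for the average under designed sampling has not been determined, even in order. We show that sequential sampling replaces (1) by $\sqrt{2/(\pi e)}\,s\log s/(mK)$ when $K^\beta\le s\ll K/\log K$, for any fixed $\beta>0$.

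The closest techniques come from work on populations of coins. Lee and Valiant (2021) reduce interleaved experiments to single streams. Nguyen (2026), who credits preprints of Dewasurendra, compares adaptive and preassigned costs for nonlinear functionals up to constant factors. That work uses multiscale priors, a split of the likelihood at the detection time, and a potential inequality similar to our Lemma 2. Our lower bound shares these ingredients. Exact constants require, in addition, a sharp occupation inequality (Lemma 3), a cosine-weighted prior and matching designs. Iterated logarithms are familiar in batched selection (Agarwal *et al.*, 2017), and Peng and Yang (2026) obtain them by a stagewise change of measure, as we do.

Finally, our estimators build on randomized telescoping sums (McLeish, 2011; Rhee and Glynn, 2015). The critical role of the boundary $|W_t|=\sqrt t$ for Brownian motion is classical (Breiman, 1967).

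## 2 PROBLEM SETUP

The population consists of $K$ strata with equal shares. A trial patient from stratum $k$ in arm $d\in\{0,1\}$ yields an independent $\mathcal N(\mu_{dk},\sigma_d^2)$ outcome, where $\sigma_0,\sigma_1>0$ are fixed and known. The target is

$$\tau=\frac1K\sum_{k=1}^K(\mu_{1k}-\mu_{0k}).$$

This is the population average treatment effect when effects transport, even if outcome levels do not.

The EMR contains only controls, and we treat its stratum means $\mu_k^{\rm EMR}$ as known. The differences $u_k=\mu_{0k}-\mu_k^{\rm EMR}$ are the sensitivity parameters $u(0)_k$ of Ruan *et al.* (2024).

**Assumption 1** *At most $s$ of $u_1,\dots,u_K$ are nonzero, where $s$ is known.*

The nonzero biases and the treated means are unrestricted. After subtracting $\mu_k^{\rm EMR}$, a control from stratum $k$ is an $\mathcal N(u_k,\sigma_0^2)$ observation. The task of the control arm is to estimate $\bar u=K^{-1}\sum_ku_k$.

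A *$T$-stage design* chooses, at the start of each stage, the number of patients in each stratum and arm. It may use earlier outcomes and external randomization, and assignment proportions are unconstrained. We write $T=\infty$ for fully sequential designs. Budgets must hold on every sample path.

Let $R_T(n)$ be the minimax mean squared error for $\tau$ under Assumption 1, over all estimators and all $T$-stage designs with at most $n$ patients. Let $R_T^0(m)$ be the corresponding risk for $\bar u$ with at most $m$ controls. Writing $\log_T$ for the $T$-fold iterated logarithm, define

$$\epsilon=\frac sK,\qquad L=\log s,\qquad \eta=\frac\epsilon L,\qquad c=c_T=\begin{cases}2\log_T(1/\eta),&T<\infty,\\ \sqrt{2/(\pi e)},&T=\infty,\end{cases}$$

$$\theta=\sqrt{c\,\epsilon L},\qquad \rho=\sin\{\min(\theta,\pi/2)\}.$$

Throughout, $Z$ is standard normal with density $\phi$. Note that $c_\infty=2\phi(1)=\mathbb E(Z^2-1)_+$. In the algorithms, lemmas and proofs, we rescale so that $\sigma_0=1$.

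## 3 THE PROMISE OF UNEVEN ENROLLMENT

This section motivates the designs heuristically. Detecting a bias $u$ costs about $c/u^2$ controls. Suppose a stratum is followed to $t$ controls with probability $\alpha/t$. Its bias is then caught with probability about $\alpha u^2/c$. Inverse probability weighting therefore has variance $c/\alpha$, whatever the size of $u$. Biases below about $(\alpha s)^{-1/2}$ can be ignored, so the relevant depths are $t=\alpha s^y$ for $0\le y\le1$.

Controls observed before a detection are also informative. Give total weight $1-G(y)$ to plain averages collected by depth $\alpha s^y$, and leave weight $G(y)$ for a detection at that depth. Follow the stratum with probability $\alpha G(y)^2/t$, and put

$$\mathcal C=\int_0^1G^2,\qquad \mathcal V=\int_0^1(G'/G)^2 .$$

The total cost is then about $K\alpha L\,\mathcal C$, and the variance is about $(\theta^2+\mathcal V)/(K\alpha L)$.

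**Problem 1.** Minimize $\mathcal C\,(\theta^2+\mathcal V)$ over smooth positive $G$ with $G(0)=1$.

**Remark 1 (Optimal profile)** *For $\theta<\pi/2$, the minimum is $\sin^2\theta$, attained by*

$$G(y)=\frac{\cos\theta}{\cos\{\theta(1-y)\}}. \tag{2}$$

Indeed, (2) gives $\mathcal C=\sin\theta\cos\theta/\theta$ and $\theta^2+\mathcal V=\theta\tan\theta$. For any $G$, two applications of Cauchy–Schwarz give

$$\sqrt{\mathcal C(\theta^2+\mathcal V)}\ge\int_0^1\sqrt{\theta^2G^2+G'^2}\ge-\int_0^1\big[G(y)\sin\{\theta(1-y)\}\big]'dy=\sin\theta .$$

## 4 AUDIT DESIGNS IN TWO SETTINGS

Each audit runs independently in every stratum, so we describe it for one stratum with bias $u$. Its inputs are an integer $\alpha$, a tuning constant $\delta\in(0,1/2)$ and an angle $\vartheta\in[0,\pi/2)$. From now on, $G,\mathcal C,\mathcal V$ refer to (2) with $\vartheta$ in place of $\theta$.

Let $t_j=\lceil t_0(1+\delta)^j\rceil$, with $t_0$ specified below, and let $I$ be the first index with $t_I\ge\alpha sL^{3/2}$. We call $j=0,\dots,I$ the *levels*. Put

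$$j_0=\lceil\sqrt L\rceil,\qquad G_j=G\Big(\frac{(j-j_0)_+}{I-j_0}\Big),\qquad \Delta_j=G_j-G_{j+1}.$$

Both audits draw a *main sample* of controls. Let $\bar X_j$ be the mean of its first $t_j$ observations, and let $z_j=\sqrt{t_j}\,\bar X_j$. Let $X_j$ be the mean of observations $t_j+1,\dots,t_{j+1}$.

### 4.1 Design with $T$ Stages

Set $t_0=\alpha$ and $q_j=\alpha G_j^2/t_j$. Define thresholds by $A_T^2=2(1+\delta)\log(1/\eta)$ and $A_r^2=2(1+\delta)\log A_{r+1}^2$ for $r<T$.

**Algorithm 1** ($T$-stage audit)

1. *Stage 1.* Draw $H\in\{0,\dots,I\}$ with $\mathbb P(H\ge j)=q_j$. Enroll $t_H$ main controls and a side sample of $\lceil\delta t_H\rceil$ controls. A level $j\le H$ passes if $|z_j|>A_1$.
2. *Stage $r=2,\dots,T$.* For each level $j$ that has passed all earlier stages, enroll $\lceil t_jA_r^2/A_1^2\rceil$ new controls. The level passes if their $z$-statistic exceeds $A_r$ in absolute value.
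3. *Estimation.* Let $V$ be the smallest level that passes all stages, or $\infty$ if none does. Let $\tilde X_j$ be the mean of the first $\lceil\delta t_j\rceil$ side observations. Return

$$\hat u=\sum_{j<V\wedge H}\frac{\Delta_j}{q_{j+1}}X_j+1\{V\le H\}\frac{G_V}{q_V}\tilde X_V. \tag{3}$$

### 4.2 Fully Sequential Design

Set $t_0=9\alpha$, $\gamma=\alpha/c_\infty$ and $A^2=18\log K$. Then $2\gamma/t_0<1/2$. Define

$$M_t(x)=1-\Big(1-\frac{2\gamma}t\Big)^{-1/2}\exp\Big\{-\frac{\gamma x^2}{1-2\gamma/t}\Big\},\qquad h_j=M_{t_j}(\bar X_j)_+ .$$

Also put $\chi_j=1\{|z_j|\le1/\delta\}$ and $r_j(u)=\mathbb E_u[h_j\chi_j]$.

**Algorithm 2** (Sequential audit)

Draw $H\in\{0,\dots,I\}$ with $\mathbb P(H\ge j)=G_j^2$, and set $V=\infty$. For $j=0,\dots,H$:

1. Extend the main sample to $t_j$ controls, and a separate pilot sample to $\lceil\delta t_j\rceil$ controls.
2. Toss a coin with success probability $h_0$ if $j=0$, and $h_j/\mathbb E[h_{j-1}\mid\bar X_j]$ otherwise. Stop if it fails.
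3. If the pilot $z$-statistic exceeds $A$ in absolute value, set $V=j$, compute the following from new controls, and stop:
   - $\tilde X_j$, the mean of $t_j\lceil\log L\rceil$ observations;
   - $\hat G_j$, the average of $1-\sum_{i<j}\Delta_ih_i\chi_i/r_i(0)$ over $\lceil\log L\rceil$ further independent samples of size $t_j$.

Let $\iota_j$ indicate that coins $0,\dots,j$ all succeed. Omitting terms with $\iota_j=0$, return

$$\hat u=\sum_{j<V\wedge H}\frac{\iota_j\chi_j\Delta_j}{G_{j+1}^2r_j(0)}X_j+1\{V\le H\}\frac{\iota_V1\{|z_V|\ge2\}}{G_V^2h_V}\hat G_V\tilde X_V. \tag{4}$$

Section A.2 shows that the coin probabilities are valid and do not involve $u$. For large $t_j$ and bounded $z_j$, we have $h_j\approx\gamma(z_j^2-1)_+/t_j$. This explains both the stopping boundary $|z|\approx1$ and the constant $c_\infty$.

## 5 THEORETICAL INVESTIGATION

**Assumption 2** *$T\in\{1,2,\dots,\infty\}$ is fixed, $K\to\infty$, and $K^\beta\le s\le K$ for some fixed $\beta>0$.*

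Constants $C$ may depend on fixed parameters such as $\delta$, but not on $K$, $\alpha$ or $u$. We write $\xi$ for any quantity satisfying $\lim_{\delta\to0}\limsup_K|\xi|=0$, uniformly in $u$.

**Lemma 1** *Suppose Assumption 2 holds, $\theta\to\vartheta<\pi/2$ and $\alpha\to\infty$. Let $N$ be the number of controls used by Algorithm 1 if $T<\infty$, or by Algorithm 2 if $T=\infty$. Then, uniformly in $u\in\mathbb R$:*

*(a) $\mathbb E_0N\le(1+\xi)\alpha L\mathcal C$, $\ \mathbb E_uN\le C\alpha L\log(1/\eta)$, and $N\le Ct_I\log(1/\eta)$;*

*(b) $\mathbb E_0\hat u=0$ and $s(\mathbb E_u\hat u-u)^2=o(c/\alpha)$;*

*(c) $\alpha L\,\mathrm{Var}_0\hat u\le(1+\xi)\mathcal V+o(\theta^2)$ and $\alpha\,\mathrm{Var}_u\hat u\le(1+\xi)c$.*

Lemma 1 makes the accounting of Section 3 rigorous. The next two theorems show that no design or estimator does better.

**Theorem 1** *Under Assumptions 1–2, if $m/(K\log K)\to\infty$, then*

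$$R^0_T(m)=(1+o(1))\,\frac{\sigma_0^2\rho^2}{m}.$$

**Theorem 2** *Under Assumptions 1–2, if $n\rho/(K\log K)\to\infty$, then*

$$\sqrt{nR_T(n)}=\sigma_1+(1+o(1))\,\sigma_0\rho .$$

*This is attained by reserving a fraction $\sigma_0\rho/(\sigma_1+\sigma_0\rho)$ of the budget for the audit, and spreading the treated patients evenly over the strata.*

The EMR thus acts as if it multiplied the control standard deviation by $\rho$. When $\rho\to0$, Theorem 2 also gives the leading term of the excess over the single-arm risk.

**Corollary 1** *Define*

$$s_1^*=\frac{\pi^2K}{16\log K\log\log K},\qquad s_T^*=\frac{\pi^2K}{8\log K\,\log_{T+1}K}\quad(2\le T<\infty),\qquad s_\infty^*=\frac{\pi^2}4\sqrt{\frac{\pi e}2}\frac K{\log K}.$$

*If $K\to\infty$, $n/(K\log K)\to\infty$ and $s/s_T^*\to x\in[0,\infty]$, then*

$$nR_T(n)\to\Big\{\sigma_1+\sigma_0\sin\Big(\frac\pi2\sqrt{x\wedge1}\Big)\Big\}^2 .$$

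**Remark 2** *Beyond about $5.10\,K/\log K$ failures, the EMR has no first-order minimax value, even if the fraction of sound strata tends to one. At the other end, when $s\asymp\sqrt K$, sequential sampling improves on (1) by a factor of order $\sqrt K/\log K$.*

The audits allocate controls very unevenly. Our last result shows that this is necessary.

**Theorem 3** *Under Assumptions 1–2, consider fully sequential designs that never place more than $\bar n=o(ns^2/K^2)$ controls in one stratum. Their minimax risk is at least $(1-o(1))(\sigma_0+\sigma_1)^2/n$. In particular, this holds if $\bar n=O(n/K)$ and $s/\sqrt K\to\infty$.*

All proofs are in the Supplementary Materials below.

## 6 DISCUSSION

When transportability fails in a few unknown places, the value of an EMR depends on the freedom to enroll unevenly. We have determined that value exactly in an idealized model with Gaussian outcomes, known variances, equal stratum shares and known $s$.

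Two limitations matter in practice. First, treating the EMR means as exact presumes that their errors are negligible even for the deepest audit. Second, the limits are approached on logarithmic scales, and we make no claim about performance at small $K$. Extending the results to a finite EMR is the natural next step.

# Supplementary Materials

## A Proof of Lemma 1

Generate every potential observation and coin at all levels, whether or not the algorithm uses it. Define $V\in\{0,\dots,I,\infty\}$ and $\iota_j$ from these complete data. This leaves (3) and (4) unchanged and makes $V$ independent of $H$. In Algorithm 2, $V$ is also independent of the main sample and the coins.

Write $\hat u=\hat u_1+\hat u_2$ for the two terms of the estimator. Put $v_j=|u|\sqrt{t_j}$ and $d_j=t_{j+1}-t_j=(1+o(1))\delta t_j$. Since $\delta I=(1+\xi)L$, Riemann sums give

$$\delta\sum_{j<I}G_{j+1}^2=(1+\xi)L\mathcal C,\qquad \sum_{j<I}\frac{\Delta_j^2}{\delta G_{j+1}^2}=(1+\xi)\frac{\mathcal V}L,\qquad 0\le\Delta_j\le\frac CL. \tag{5}$$

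Also $\mathcal V=O(\theta^2)$, because $\mathcal V=0$ when $\vartheta=0$. By the triangle inequality for standard deviations, part (c) follows from

$$\alpha L\,\mathrm{Var}_0\hat u_1\le(1+\xi)\mathcal V,\qquad \alpha\,\mathrm{Var}_u\hat u_1=o(c), \tag{6}$$

$$\alpha\,\mathbb E_0\hat u_2^2=o(\epsilon),\qquad \alpha\,\mathbb E_u(\hat u_2-u)^2\le(1+\xi)c. \tag{7}$$

For each algorithm we will verify a tail bound

$$\mathbb P_u(V>j)\le C\exp\{-(v_j-\bar A)_+^2/C\},\qquad j\le I, \tag{8}$$

with $\bar A\to\infty$ and $\bar A^2=O(L)$. It implies

$$|u|\,\mathbb P_u(V=\infty)\le C\bar A/\sqrt{t_I},\qquad \alpha u^2\,\mathbb P_u(V>j_0)\le C\bar A^2(1+\delta)^{-j_0}=o(1), \tag{9}$$

$$\sum_jv_j\mathbb P_u(V>j)^{1/2}\le C\bar A,\qquad \mathbb E_u[v_V^2;1\le V\le I]\le(1+\xi)\bar A^2. \tag{10}$$

The bounds in (9) follow by maximizing over $u$. The first bound in (10) uses the geometric growth of $v_j$. For the second, the event $\{1\le V\le I,\ v_{V-1}\ge\bar A+x\}$ forces $V$ to exceed the first $j$ with $v_j\ge\bar A+x$. Its probability is therefore at most $Ce^{-x^2/C}$. Integrate over $x\ge0$ and use $t_j/t_{j-1}\le1+\xi$.

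### A.1 Algorithm 1

Suppose $v_j=A_1+x$ with $x\ge0$. The stage-$r$ statistic of level $j$ then has absolute mean at least $v_jA_r/A_1\ge A_r+x$. Thus level $j$ fails with probability at most $Te^{-x^2/2}$. This gives (8) with $\bar A^2=A_1^2=(1+\xi)c$.

*Cost.* By (5), $\mathbb Et_H=\alpha+\sum_jq_{j+1}d_j\le(1+\xi)\alpha L\mathcal C$. The side sample adds a factor $1+\xi$.

The stage-$r$ sample of level $j$ has size at most $Ct_jA_r^2$. It is collected with probability at most $q_j$. When $u=0$, this probability is at most $q_je^{-A_{r-1}^2/2}=q_jA_r^{-2-2\delta}$. Since $q_jt_j\le\alpha$, the later stages have expected cost $o(\alpha L)$ when $u=0$, and $O(\alpha LA_T^2)$ in general. Their total size never exceeds $Ct_IA_T^2$. This proves (a).

*Bias.* The block mean $X_j$ is independent of $\{V>j,H>j\}$. Telescoping therefore gives

$$\mathbb E_u\hat u=u\,\mathbb E_u\big[1-G_{V\wedge I}+G_V1\{V\le I\}\big]=u\{1-G_I\mathbb P_u(V=\infty)\}.$$

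Now (9) and $t_I\ge\alpha sL^{3/2}$ prove (b).

*First term.* Write $X_j=(X_j-u)+u$. The centered summands of $\hat u_1$ are orthogonal, and their total variance is at most

$$\sum_j\frac{\Delta_j^2}{q_{j+1}d_j}=(1+\xi)\frac{\mathcal V}{\alpha L}.$$

The remaining part vanishes at $u=0$. In general, its $L^2$ norm is at most

$$\frac C{L\sqrt\alpha}\sum_jv_j\mathbb P_u(V>j)^{1/2}\le\frac{CA_1}{L\sqrt\alpha}.$$

This proves (6).

*Second term.* Given $V=j\le I$, the variable $\hat u_2$ has mean $G_ju$ and second moment at most $(v_j^2+1/\delta)/\alpha$. Since $\mathbb P_0(V\le I)\le(I+1)\eta^{1+\delta}=o(\epsilon)$, the first part of (7) holds.

On $\{V=0\}$ we have $\hat u_2=\tilde X_0$. Moreover, $1-2G_j\le1\{j>j_0\}$. Hence

$$\alpha\mathbb E_u(\hat u_2-u)^2\le\mathbb E_u[v_V^2;1\le V\le I]+\delta^{-1}+\alpha u^2\mathbb P_u(V>j_0).$$

This is at most $(1+\xi)c$ by (9), (10) and $c\to\infty$.

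### A.2 Algorithm 2

*Survival probabilities.* For every $u$, the law of $\bar X_{j-1}$ given $\bar X_j$ is $\mathcal N(\bar X_j,\,1/t_{j-1}-1/t_j)$. The function $1-M_t$ is a fixed multiple of the centered normal density with variance $1/(2\gamma)-1/t$. Convolving gives

$$\mathbb E[M_{t_{j-1}}(\bar X_{j-1})\mid\bar X_j]=M_{t_j}(\bar X_j).$$

By Jensen's inequality, $\mathbb E[h_{j-1}\mid\bar X_j]\ge h_j$. This conditional expectation is positive and $h_0\le1$, so the coins are well defined. The Markov property and induction on $j$ then give

$$\mathbb E_u[\iota_j\mid\bar X_j]=h_j. \tag{11}$$

Apply $w\le-\log(1-w)\le w/(1-w)$ with $w=2\gamma/t_j$ to obtain

$$1-e^{-\gamma(z_j^2-1)_+/t_j}\le h_j\le\frac\gamma{t_j}\Big(\frac{z_j^2}{1-2\gamma/t_j}-1\Big)_+ . \tag{12}$$

Consequently, for all $j$,

$$r_j(0)\asymp\alpha/t_j,\qquad h_j\chi_j\le Cr_j(0),\qquad \mathbb E_uh_j\le2\gamma(v_j^2+1)/t_j .$$

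For $j\ge j_0$, both $r_j(0)$ and $\mathbb E_0h_j$ equal $(1+\xi)\alpha/t_j$, because $\gamma\,\mathbb E(Z^2-1)_+=\alpha$.

It follows that $|\hat G_j|\le C$ and $\mathrm{Var}_u\hat G_j\le C/\log L$. Comparing two normal laws in total variation gives $|r_i(u)/r_i(0)-1|\le C\min(1,v_i)$. Thus $G_j(u):=\mathbb E_u\hat G_j$ satisfies

$$|G_j(u)-G_j|\le C\log(2+v_j)/L. \tag{13}$$

*The pilot.* At level $j$, the pilot statistic has absolute mean between $\sqrt\delta\,v_j$ and $v_j$. Hence (8) holds with $\bar A=A/\sqrt\delta$, and

$$\mathbb P_u(V\le I,\ v_V\le A/2)\le(I+1)e^{-A^2/8}=O(K^{-2}). \tag{14}$$

Let $\omega(v)=\mathbb P(|Z+v|<2)$. The function $(v+v^2)\omega(v)$ is bounded on $[0,\infty)$ and is $O(K^{-2})$ for $v>A/2$. Therefore

$$\mathbb E_u[(v_V+v_V^2)\omega(v_V);V\le I]=O(K^{-2}). \tag{15}$$

*Cost.* By (11), the main sample has expected size

$$t_0+\sum_{j<I}d_jG_{j+1}^2\,\mathbb P_u(V>j)\,\mathbb E_uh_j .$$

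This is at most $(1+\xi)\alpha L\mathcal C$ at $u=0$ by (5), and at most $C\alpha L$ in general by (10). The pilot adds a factor $1+\xi$.

Step 3 has expected cost at most $C\log L\sum_j\mathbb P_u(V=j)\,t_j\mathbb E_uh_j$. At $u=0$ this is $o(\alpha)$ by (14). In general it is $O(\alpha L\log L)$, by (10) and $h_0\le1$. Finally, $N\le Ct_I\log L$ and $\log L\le\log(1/\eta)$. This proves (a).

*Bias.* By (11) and independence,

$$\mathbb E_u\hat u_1=u\,\mathbb E_u[1-G_{V\wedge I}(u)],\qquad \mathbb E_u\hat u_2=u\,\mathbb E_u\big[G_V(u)\{1-\omega(v_V)\};V\le I\big].$$

By (9) and (15), the absolute bias is at most $C\sqrt{L/t_I}+CK^{-2}/\sqrt\alpha$. This proves (b).

*First term.* As before, the centered summands are orthogonal. Their total variance is at most

$$\sum_j\frac{\Delta_j^2\,r_j(u)}{G_{j+1}^2r_j(0)^2d_j}.$$

Only $j\ge j_0$ contribute. The sum is therefore $(1+\xi)\mathcal V/(\alpha L)$ at $u=0$, and $O(1/(\alpha L))$ in general. The remaining part vanishes at $u=0$, and its $L^2$ norm is at most

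$$\frac C{L\sqrt\alpha}\sum_jv_j\,\mathbb P(|Z+v_j|\le1/\delta)^{1/2}\le\frac C{L\sqrt\alpha}.$$

This proves (6).

*Second term.* On $\{|z_j|\ge2\}$, (12) gives $1/h_j\le1+t_j/\{\gamma(z_j^2-1)\}$. Define

$$\Psi(v)=(v^2+1)\,\mathbb E\Big[\frac{1\{|Z+v|\ge2\}}{(Z+v)^2-1}\Big].$$

Splitting at $|Z|=v/2$ shows that $\Psi$ is bounded and that $\Psi(v)\to1$ as $v\to\infty$. By (11),

$$\mathbb E_u[\hat u_2^2\mid V=j]\le\frac{\mathbb E_u\hat G_j^2}{G_j^2}\Big\{u^2+\frac1{t_j\log L}+\frac{\Psi(v_j)}\gamma\Big\}.$$

At $u=0$, this bound and (14) give the first part of (7).

For $j\le j_0$ we have $\hat G_j=G_j=1$, so

$$\mathbb E_u[(\hat u_2-u)^2\mid V=j]\le\frac{\Psi(v_j)}\gamma+\frac1{t_j\log L}+2u^2\omega(v_j).$$

For $j>j_0$, including $V=\infty$, the terms not involving $\Psi$ total at most $C(u^2+1/t_{j_0})$. Hence, by (9) and (15),

$$\alpha\mathbb E_u(\hat u_2-u)^2\le c_\infty\sum_{j\le I}\mathbb P_u(V=j)\frac{\mathbb E_u\hat G_j^2}{G_j^2}\Psi(v_j)+o(1).$$

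The factor multiplying $\mathbb P_u(V=j)$ is bounded. By (13), it is $1+o(1)$ whenever $v_j>A/2$ and either $j=0$ or $v_j\le L$. The other levels have total probability $o(1)$, by (10) and (14). This proves (7). □

## B Proof of the upper bounds

It suffices to consider subsequences along which $\theta\to\vartheta\in[0,\infty]$. If $\vartheta\ge\pi/2$, then $\rho\to1$, and equal allocation proves the upper bound in Theorem 1.

Otherwise $\epsilon L=O(1)$. This implies $\epsilon\log(1/\eta)\to0$ and $L\le C\eta^{-1/2}$. Fix a small $\zeta>0$ and take

$$\alpha=\lfloor(1-3\zeta)m/(KL\mathcal C)\rfloor\to\infty.$$

Run the audit independently in all strata. By Lemma 1, the average of the $K$ estimates has mean squared error at most

$$\frac1K\Big\{\mathrm{Var}_0\hat u+\epsilon\sup_u\mathrm{Var}_u\hat u+\epsilon s\sup_u(\mathbb E_u\hat u-u)^2\Big\}\le(1+\xi)\frac{\mathcal V+\theta^2}{K\alpha L}=\frac{(1+\xi)\rho^2}{(1-3\zeta)m}.$$

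The last step uses Remark 1 if $\vartheta>0$. If $\vartheta=0$, it uses $\mathcal C=1$, $\mathcal V=0$ and $\rho\sim\theta$.

We now enforce the budget. Enroll an independent reserve of $\lfloor\zeta m/K\rfloor$ controls per stratum in the first stage. If any request would take the audits beyond $(1-\zeta)m$ controls, abandon them and report the reserve mean.

For small $\delta$ and large $K$, Lemma 1(a) bounds the expected total cost of the audits by $(1-2\zeta)m$. The stratum costs are independent and bounded by $N_{\max}=Ct_I\log(1/\eta)$, and

$$\frac m{N_{\max}}\ge\frac1{C\eta L^{3/2}\log(1/\eta)}\ge\eta^{-1/5}.$$

By Chernoff's bound, the audits are abandoned with probability at most $\exp(-\zeta^2\eta^{-1/5}/3)=o(\eta)=o(\rho^2)$. The reserve therefore adds $o(\rho^2/m)$ to the risk. Letting $\delta\to0$ and then $\zeta\to0$ proves the upper bound in Theorem 1.

For Theorem 2, take $m=\lfloor n\rho/(\sigma_1+\rho)\rfloor$ and treat $\lfloor(n-m)/K\rfloor$ patients per stratum. The treated mean is unbiased and independent of the controls. Since $K/n=o(\rho)$, the risk is at most

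$$\frac{\sigma_1^2}{n-m-K}+\frac{(1+o(1))\rho^2}m=\frac{(\sigma_1+\rho)^2+o(\rho)}n.\qquad\square$$

## C Two inequalities for stopping times

Represent the controls of one stratum as the unit increments of a Brownian motion $W$ with drift $u$. From here on, $z_t=W_t/\sqrt t$ for $t>0$, and $z_0=0$. The likelihood ratio against zero drift is $\ell_u(t)=e^{uW_t-u^2t/2}$.

A *rule* is a bounded stopping time $N$ for the filtration generated by $W$ and an independent $\sigma$-field $\mathcal F_0$. For finite $T$, a *$T$-stage rule* is the last of a sequence of rules $N_1\le\dots\le N_T$, where $N_1$ is $\mathcal F_0$-measurable and $N_{r+1}$ is $\mathcal F_{N_r}$-measurable.

In a $T$-stage design, the number of controls in any one stratum is a $T$-stage rule. To see this, place the design's randomization and all other potential observations in $\mathcal F_0$.

Let $\mathcal L\psi=\psi-z\psi'/2+\psi''/2$. Suppose $\psi\ge0$ has a locally Lipschitz derivative and $\mathbb E\psi(Z)<\infty$. Suppose $g\ge0$ is bounded and locally Lipschitz. Then

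$$\mathbb E_0[g(N)N\psi(z_N)]\le\mathbb E_0\int_0^N\{g(t)\mathcal L\psi(z_t)+tg'(t)\psi(z_t)\}\,dt, \tag{16}$$

provided the positive part of the integrand is integrable. To prove (16), apply Itô's formula to $g(t)t\psi(z_t)$ on $[t',N\vee t']$, localize, and use Fatou's lemma. The initial term is $O(t')$ and vanishes as $t'\downarrow0$.

**Lemma 2** *For $0<\kappa<1/2$ and every rule $N$,*

$$\mathbb E_0[Ne^{\kappa z_N^2}]+\mathbb E_0\int_0^Ne^{\kappa z_t^2}dt\le C_\kappa\mathbb E_0N .$$

*Proof.* For $\psi=e^{\kappa z^2}$, we have $\mathcal L\psi=\{1+\kappa-\kappa(1-2\kappa)z^2\}\psi\le C_\kappa-\psi$. Apply (16) with $g=1$. □

**Lemma 3 (Occupation inequality)** *Let $w\ge0$ be even, continuous, nondecreasing in $|z|$ and of at most exponential growth. Put $\lambda=\mathbb E[w(Z)(Z^2-1)_+]/c_\infty$. For $g$ as above and every rule $N$,*

$$\mathbb E_0\int_0^Ng(t)w(z_t)\,dt\le\lambda\,\mathbb E_0\int_0^Ng(t)\,dt+C_w\sup_t|tg'(t)|\;\mathbb E_0N .$$

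*Proof.* Let $U(z)=z^2-1$, so that $\mathcal LU=0$. For $z\ge1$, put $Y(z)=2\int_1^z\phi U(\lambda-w)$. The choice of $\lambda$ gives $Y(1)=Y(\infty)=0$. Since $\lambda-w$ is nonincreasing on $[1,\infty)$, we have $Y\ge0$. Define

$$\psi(z)=U(z)\int_1^{|z|}\frac{Y}{\phi U^2}\quad(|z|>1),\qquad \psi(z)=0\quad(|z|\le1).$$

Near $z=1$ we have $Y(z)=O((z-1)^2)$ and $Y'(z)=O(z-1)$, so $\psi'$ is locally Lipschitz. The bound $Y(z)\le2\int_z^\infty\phi Uw$ shows that $\psi$ grows at most exponentially.

For $z>1$, we compute $\mathcal L\psi=Y'/(2\phi U)=\lambda-w$, and the case $z<-1$ is symmetric. For $|z|<1$, we have $\mathcal L\psi=0\le\lambda-w$. Apply (16), whose left side is nonnegative, and bound $\mathbb E_0\int_0^N\psi(z_t)dt$ by Lemma 2. □

## D Information from one stratum

We use priors for $u$ of the form

$$\Pi_a=\{1-\nu(\mathbb R)\}\,\mathrm{Dirac}_0+\{1+af(u)/u\}\,\nu(du),\qquad|a|\le a_0. \tag{17}$$

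Here $\nu$ is a symmetric measure on $\{b\le|u|\le B\}$, the function $f$ is even with $0\le f\le1$, and $a_0\le b/2$. The mean of $\Pi_a$ is $a\int f\,d\nu$. The mixture likelihood and its derivative in $a$ are

$$\Lambda_t=\int\ell_u(t)\,\Pi_a(du),\qquad D_t=\int\ell_u(t)\frac{f(u)}u\,\nu(du).$$

A rule $N$ thus carries Fisher information $\mathbb E_0[D_N^2/\Lambda_N]$ about $a$.

For the main lower bound, assume $\theta\le\pi/2$, so that $\epsilon\to0$. Given $b>0$, set $B=b\sqrt s$. Let $y(u)$ be $\log(u^2/b^2)/L$, clipped to $[0,1]$. Choose

$$\nu(du)=(1-1/L)\,\eta\,\frac{du}{|u|},\qquad f(u)=\cos\{\theta y(u)\},\qquad J=\frac\eta c=\frac{\epsilon^2}{\theta^2}. \tag{18}$$

Under $\nu$, the variable $y$ is uniform on $[0,1]$ with total mass $(1-1/L)\epsilon$. Hence

$$\int f\,d\nu=(1-1/L)\sqrt J\,\rho,\qquad \frac1K\int u^2d\nu\le\frac{\epsilon^2b^2}L. \tag{19}$$

**Lemma 4** *Under Assumption 2, take the prior (18) with $\theta\le\pi/2$ and $a_0/b\to0$. Uniformly over $|a|\le a_0$ and $T$-stage rules $N$,*

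$$\mathbb E_0[D_N^2/\Lambda_N]\le(1+o(1))\,J\,\mathbb E_{\Pi_a}N .$$

*Proof.* Put $\Lambda_t^\circ=1+\int\ell_u(t)\,d\nu$. Then $\Lambda_t\ge(1-o(1))\Lambda_t^\circ$ and $\mathbb E_{\Pi_a}N\ge(1-\epsilon)\mathbb E_0N$. It therefore suffices to bound $\mathbb E_0[D_N^2/\Lambda^\circ_N]$ by $(1+o(1))J\,\mathbb E_0N$.

Fix $p\in(0,1)$, and take $A\ge2$ with $A^2\le2\log(1/\eta)/(1+3p)$. In terms of $v=u\sqrt t$, the likelihood ratio is $e^{vz_t-v^2/2}$. Completing the square gives, for every $A'>0$,

$$\sup_{|v|\le A'}e^{(1+p)(vz-v^2/2)}\le e^{\kappa z^2+p(1+2p)A'^2/2},\qquad\kappa=\frac{(1+p)^2}{2(1+2p+2p^2)}<\frac12. \tag{20}$$

Split $D_t=D_t^{(1)}+D_t^{(2)}+D_t^{(3)}$ over the regions $|v|\le1$, $1<|v|\le A$ and $|v|>A$. Let $\Lambda_t^{(i)}$ be the corresponding parts of $\int\ell_u(t)\,d\nu$. Put $y_t=y(t^{-1/2})$ and $g(t)=\cos^2(\theta y_t)$, so that $|tg'(t)|\le2/L$.

*Step 1: small biases.* For $|v|\le1$, we have $|\sinh(vz)e^{-v^2/2}-vz|\le C|v|^3e^{|z|}$. By the symmetry of $\nu$,

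$$D_t^{(1)}=F(t)W_t+O(\eta\sqrt t\,e^{|z_t|}),\qquad F(t)=\int_{|u|\le t^{-1/2}}f\,d\nu\le\sqrt J\sin(\theta y_t).$$

By Lemma 2, the squared remainder at $N$ has expectation at most $C\eta^2\mathbb E_0N=o(J)\mathbb E_0N$. Since $F$ is nonincreasing, Itô's formula gives

$$\mathbb E_0[F(N)^2W_N^2]\le\mathbb E_0\int_0^NF^2dt\le J\,\mathbb E_0\int_0^N(1-g)\,dt. \tag{21}$$

*Step 2: intermediate biases.* We have $|D_t^{(2)}|\le\sqrt t\,\Lambda_t^{(2)}$. Since $x^2/(1+x)\le x^{1+p}$ for $x\ge0$,

$$(D_t^{(2)})^2/\Lambda_t^\circ\le t\,(\Lambda_t^{(2)})^{1+p}.$$

This region has $\nu$-mass at most $2\eta\log A$. By (20) and Lemma 2,

$$\mathbb E_0[(D_N^{(2)})^2/\Lambda_N^\circ]\le C(\log A)^{1+p}\eta^{1+p^2/(1+3p)}\,\mathbb E_0N=o(J)\,\mathbb E_0N .$$

*Step 3: large biases.* Cauchy–Schwarz gives

$$\frac{(FW_t+D_t^{(3)})^2}{1+\Lambda_t^{(3)}}\le F^2W_t^2+\int_{|v|>A}\ell_u(t)\frac{f^2}{u^2}\,d\nu .$$

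At time $N$, the last integral has expectation at most $\eta Q_A(N)$, where

$$Q_A(N)=\int_{\mathbb R}f(u)^2\,\mathbb P_u(u^2N>A^2)\,\frac{du}{|u|^3}.$$

We will show that for every $\zeta>0$, one can choose $p$ and $A$ so that

$$c\,Q_A(N)\le(1+\zeta)\,\mathbb E_0\int_0^Ng\,dt+o(1)\,\mathbb E_0N. \tag{22}$$

This suffices. Since $\eta=Jc$, the terms $1-g$ in (21) and $g$ in (22) add to one, and Minkowski's inequality absorbs the two negligible parts of $D_N$.

Substitute $|u|=A/\sqrt t$ in $Q_A$. Using $\mathbb P_u(N>t)=\mathbb E_0[\ell_u(t);N>t]$ and $f(A/\sqrt t)^2\le g(t)$, we obtain

$$Q_A(N)\le\mathbb E_0\int_0^Ng(t)\,w_A(z_t)\,dt,\qquad w_A(z)=A^{-2}e^{-A^2/2}\cosh(Az). \tag{23}$$

*Step 4: $T=\infty$.* We have

$$\mathbb E[w_A(Z)(Z^2-1)_+]=A^{-2}\,\mathbb E\{(Z+A)^2-1\}_+\le1+A^{-2}.$$

With $A$ a large constant, (23) and Lemma 3 give (22).

*Step 5: $T<\infty$.* Take $A=A_T$, where now

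$$A_T^2=\frac{2\log(1/\eta)}{1+3p},\qquad M_r=A_{r+1}^{2(1-p)},\qquad A_r^2=\frac{2\log M_r}{1+3p}\quad(r<T).$$

Then $A_1^2\ge(1-4p-o(1))c$. The event $\{u^2N_{r+1}>A_{r+1}^2\}$ belongs to $\mathcal F_{N_r}$. Changing measure at $N_r$ gives

$$\begin{aligned}\mathbb P_u(u^2N_{r+1}>A_{r+1}^2)\le{}&\mathbb P_u(u^2N_r>A_r^2)+M_r\,\mathbb P_0(u^2N_{r+1}>A_{r+1}^2)\\&+\mathbb E_0\big[\ell_u(N_r);\ \ell_u(N_r)>M_r,\ u^2N_r\le A_r^2\big].\end{aligned}$$

Integrate this against $f^2|u|^{-3}du$. The second term contributes at most $M_rA_{r+1}^{-2}\mathbb E_0N=A_{r+1}^{-2p}\mathbb E_0N$.

In the third term, substitute $v=u\sqrt{N_r}$. The inequality $\ell_u(N_r)>M_r\ge e$ forces $|v|>1/|z_{N_r}|$, and the integral of $|v|^{-3}$ over this range is $z_{N_r}^2$. Also $\ell\,1\{\ell>M_r\}\le M_r^{-p}\ell^{1+p}$. By (20) and Lemma 2, the third term contributes at most

$$M_r^{-p}e^{p(1+2p)A_r^2/2}\,\mathbb E_0\big[N_rz_{N_r}^2e^{\kappa z_{N_r}^2}\big]\le CM_r^{-p^2/(1+3p)}\,\mathbb E_0N .$$

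Both coefficients are negative powers of $A_{r+1}$, while $c=O(\log A_{r+1})$. Iterating over $r$ gives

$$Q_{A_T}(N)\le Q_{A_1}(N_1)+o(1/c)\,\mathbb E_0N.$$

Finally, $N_1$ is independent of $W$ and $\mathbb Ew_{A_1}(Z)=A_1^{-2}$. By (23), $Q_{A_1}(N_1)\le A_1^{-2}\,\mathbb E_0\int_0^Ng\,dt$. Taking $p$ small proves (22). □

## E Proof of the lower bounds

We adapt the van Trees argument (Gill and Levit, 1995) to a random target.

**Lemma 5** *Take a prior (17) with $\nu(\mathbb R)\le(1-1/L)\epsilon$ and $L\ge2$. Consider a design with budget $n$ whose stratum rules satisfy $\mathbb E_0[D_N^2/\Lambda_N]\le J_0\mathbb E_{\Pi_a}N$ for all $|a|\le a_0$. For every $J_1\ge0$, there are $n_0,n_1\ge0$ with $n_0+n_1\le n$ such that the maximum risk $R$ of any estimator satisfies*

$$\sqrt R+2(\sigma_1\sqrt{J_1}\,a_0+B)\,e^{-s/(6L^2)}\ge\frac{\sigma_1\sqrt{J_1}+\int f\,d\nu-\big(J_0n_0K^{-1}\int u^2d\nu\big)^{1/2}}{\big(J_0n_0+J_1n_1+\pi^2/a_0^2\big)^{1/2}}. \tag{24}$$

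*Proof.* Center all outcomes at the EMR means. Draw $a$ from the density $a_0^{-1}\cos^2\{\pi a/(2a_0)\}$ on $[-a_0,a_0]$, whose Fisher information is $\pi^2/a_0^2$. Given $a$, draw the $u_k$ independently from $\Pi_a$, and set $\mu_{1k}=-\sigma_1\sqrt{J_1}\,a$. Then $\tau=-\sigma_1\sqrt{J_1}\,a-\bar u$. Let $n_d$ be the expected number of patients in arm $d$.

Clip the estimator $\hat\tau$ to the interval $\pm(\sigma_1\sqrt{J_1}a_0+B)$, which contains $\tau$. By Chernoff's bound, Assumption 1 fails with probability at most $e^{-s/(3L^2)}$. The left side of (24) therefore bounds the root Bayes risk.

The score $\Sigma$ of the joint density of $a$ and the data is the sum of a prior score, a treated score and a control score $\Sigma_0=\sum_kD_{N_k}/\Lambda_{N_k}$. Given $a$, reveal the patients one at a time. The likelihood factorizes over strata, so the $k$th summand of $\Sigma_0$ is the posterior mean of the score of $u_k$. It is thus a bounded martingale, starting at zero, that moves only when a control from stratum $k$ is observed. The treated score is a martingale that moves only at treated patients. All these scores are therefore orthogonal, and

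$$\mathbb E\Sigma_0^2\le J_0n_0,\qquad \mathbb E\Sigma^2\le J_0n_0+J_1n_1+\pi^2/a_0^2 .$$

Integration by parts in $a$ gives

$$\big|\mathbb E[(\hat\tau-\mathbb E[\tau\mid a])\,\Sigma]\big|=\sigma_1\sqrt{J_1}+\int f\,d\nu .$$

The variable $\tau-\mathbb E[\tau\mid a]$ has second moment at most $K^{-1}\int u^2d\nu$. It is orthogonal to the prior score. It is also orthogonal to the treated score, which has mean zero given $(a,u_1,\dots,u_K)$. Hence $|\mathbb E[(\hat\tau-\tau)\Sigma]|$ is at least the numerator in (24). Cauchy–Schwarz completes the proof. □

In each application below, $\sigma_1\sqrt{J_1}a_0+B$ is at most $K^{O(1)}$ divided by the square root of the budget. Since $s\ge K^\beta$, the exponential term in (24) is negligible.

**Reduction to $\theta\le\pi/2$.** The minimax risks are nondecreasing in $s$. If $\theta>\pi/2$, replace $s$ by the largest $s'\le s$ with $\theta(s')\le\pi/2$. Then $s'\ge\sqrt K$ for large $K$, and $\theta(s'+1)/\theta(s')\to1$. Thus $\rho(s')\to1$, and nothing is lost.

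For Theorems 1 and 2, use the prior (18) with

$$a_0^2=\frac{L^{1/4}}{mJ},\qquad b^2=\frac{L^{1/2}}{mJ}.$$

Lemma 4 allows $J_0=(1+o(1))J$. By (19), $K^{-1}\int u^2d\nu\le\theta^2/(m\sqrt L)=o(\rho^2/m)$.

**Proof of Theorem 1.** Apply Lemma 5 with budget $m$ and $J_1=0$, so that the target is $-\bar u$. The numerator of (24) is at least $(1-o(1))\sqrt J\rho$, and the denominator is at most $(1+o(1))\sqrt{Jm}$. Together with Section B, this proves the theorem. □

**Proof of Theorem 2.** Set $m=n\rho$ in the prior. Fix $\delta\in(0,1)$, take $J_1=(1+\delta)J$, and write $x=n_0/n$. For large $K$, (24) gives

$$\sqrt{nR}+o(\rho)\ge\frac{\sigma_1+(1-o(1))\rho/\sqrt{1+\delta}-o(1)\sqrt{\rho x}}{\sqrt{1-\delta x/3+o(\rho)}} .$$

Use $\sqrt{\rho x}\le\rho+x$ and $(1+t)^{-1/2}\ge1-t/2$. The right side is then at least

$$\sigma_1+\frac\rho{\sqrt{1+\delta}}-o(\rho)+x\Big\{\frac{\sigma_1\delta}6-o(1)\Big\}.$$

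The last term is eventually nonnegative. Let $\delta\to0$ and combine with Section B. □

**Proof of Corollary 1.** Suppose $0<x<\infty$. Then $L\sim\log K$ and $\log(1/\eta)\sim2\log\log K$. Hence $c_1\sim4\log\log K$, and $c_T\sim2\log_{T+1}K$ for $2\le T<\infty$. In every case $\theta^2\to\pi^2x/4$, so Theorem 2 applies.

The cases $x=0$ and $x=\infty$ follow from monotonicity in $s$ and two elementary bounds. The submodel with $u=0$ and a common treated mean gives $nR_T\ge\sigma_1^2$. Neyman allocation gives $nR_T\le(\sigma_0+\sigma_1)^2+o(1)$. □

**Proof of Theorem 3.** Fix $\delta\in(0,1/2)$. In (17), take $f=1$, and let $\nu$ put mass $\delta\epsilon/2$ at each of $\pm b$. Since $\bar n=o(n\epsilon^2)$ and $s\to\infty$, we can choose $b$ and $a_0$ so that

$$b^2\bar n\to0,\qquad nb^2\epsilon^2=o(s),\qquad a_0/b\to0,\qquad na_0^2\epsilon^2\to\infty .$$

Here $D_t=\delta\epsilon\,b^{-1}\sinh(bW_t)e^{-b^2t/2}$ is a $\mathbb P_0$-martingale. For $|v|\le1$, we have $\cosh^2(vz)\le1+Cv^2e^{z^2/4}$. For every rule $N\le\bar n$, the Itô isometry and Lemma 2 therefore give

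$$\mathbb E_0D_N^2\le\delta^2\epsilon^2\,\mathbb E_0\int_0^N\cosh^2(bW_t)\,dt\le(1+o(1))\,\delta^2\epsilon^2\,\mathbb E_0N .$$

Moreover, $\Lambda_N\ge1-\delta$ and $\mathbb E_{\Pi_a}N\ge(1-\delta)\mathbb E_0N$. Thus Lemma 5 applies with $J_0=J_1=\delta^2\epsilon^2/(1-\delta)^3$.

We have $\int f\,d\nu=\delta\epsilon$ and $K^{-1}\int u^2d\nu\le b^2\epsilon^2/s=o(1/n)$. Hence (24) yields

$$\sqrt{nR}\ge\sigma_1+(1-\delta)^{3/2}-o(1).$$

Letting $\delta\to0$ completes the proof. □
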